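# Proximity and the Complexity of Discovering Word-Association Patterns in Random Texts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximum agreement problem for $k$-proximity word-association patterns with arbitrarily many words, when the texts are uniformly random binary strings and the labels are arbitrary. Its complexity depends on the value of the constant $k$. For $k\le 2$, a polynomial-time algorithm comes within ten texts of the optimum with high probability. For every $k$ above an absolute constant, no polynomial-time algorithm improves on the trivial ratio $1/2$, unless noisy sparse parities can be learned in time whose exponent is independent of the sparsity.

**Keywords:** Proximity Word-association Patterns, Random Texts, Agnostic Learning, Lipschitz Embeddings.

## §1 Introduction

In this paper we ask whether random texts make word-association patterns easy to discover when the number of words is unlimited. The answer depends on the proximity.

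A $k$-proximity pattern requires given words to occur in order, each starting at most $k$ positions after the start of the previous one. Shimozono, Arimura and Arikawa [10] studied the problem of finding a pattern that agrees with as many labeled texts as possible. On uniformly random texts of total length $n$, they find the best pattern with $d$ words in expected time $O(k^{d-1}n\log^d n)$. With no bound on $d$ and $k$, they prove MAX SNP-hardness and note that the ratio $1/2$ is trivial. Their hard instances use specially built texts and infinite proximity. It is thus unclear whether their algorithm needs the bound on $d$, once the texts are random and $k$ is fixed.

We prove two results for uniformly random binary texts and patterns with any number of nonempty words.

- **For $k\le2$, randomness makes the problem easy.** With high probability over the texts, a polynomial-time algorithm has additive error at most 10 for every labeling (Theorem 3.2). Its main tool is an exact algorithm with running time $k^{O(d)}n^{O(1)}$ on all inputs.
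- **For every fixed $k\ge k_0$, randomness does not help.** Assume that noisy sparse parities are hard to learn. Then labels that some pattern predicts with accuracy $1-\varepsilon$ cannot be distinguished from coin flips in polynomial time (Theorem 4.1). Hence the ratio $1/2$ is optimal.

The difference comes from percolation. An occurrence of a pattern of single letters is what probabilists call a Lipschitz embedding. Grimmett, Liggett and Richthammer [8] showed that long words are unlikely to embed in a random sequence with steps at most 2. Basu and Sly [3], and independently Gács [7], showed that an infinite random word does embed when the step bound is a large constant. We use such words as bridges, which let a pattern of fixed proximity relate rare words lying far apart.

Later algorithms for related pattern classes, such as the quadratic algorithm for pairs in [9], also bound the number of words. For unlimited length, the closest work is that of Angluin, Aspnes, Eisenstat and Kontorovich [1] on subsequence patterns. They learn these from noiseless uniform examples, and prove hardness for unrestricted distributions. Attias et al. [2] prove hardness under the uniform distribution for the much larger class of regular expressions. The optimality of the ratio $1/2$ is known for monomials on worst-case samples [5]. Dachman-Soled et al. [4] obtain such a gap on uniform inputs, for statistical query algorithms and classes closed under renaming of variables. They observe that earlier reductions from parities mostly need noise close to $1/2$. Our lower bound holds for all polynomial-time algorithms, with small noise, exactly uniform texts and constant proximity.

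We first fix the notation and then give the algorithm. The hardness proof follows, and we close with the consequences for learning.

## §2 Notions and Definitions

Let $[a]=\{1,\dots,a\}$. Texts and words are binary strings. A *pattern* $\pi=\langle(w_1,\dots,w_d),k\rangle$ consists of nonempty words and a proximity $k$. An *occurrence* of $\pi$ in a text is a sequence $(i_1,\dots,i_d)$ such that $w_j$ starts at $i_j$ and $0<i_{j+1}-i_j\le k$. As in [10], the words may overlap. We exclude empty words because they would allow a gap of any length. Our hardness results remain true if they are admitted.

A *sample* is a list of $m$ texts of total length $n$, with labels in $\{+1,-1\}$. A pattern *agrees* with a text labeled $+1$ if it matches the text, and with a text labeled $-1$ if it does not. Its *measure* is the number of texts with which it agrees.

**Definition 2.1**
MAX AGREEMENT WITH PROXIMITY $k$. Given a sample, find a pattern of proximity $k$, with any number of words, whose measure is maximum.

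A *source* of length $\ell$ is a distribution on $\{0,1\}^\ell\times\{\pm1\}$. It is *uniform* if its text is uniformly distributed, while the label may depend on the text in any way. The *coin source* is the uniform source whose label is an independent fair coin. The *accuracy* of a pattern is the probability that it agrees with an example from the source.

**Lemma 2.1**
Draw $m$ independent examples from a source of length $\ell\ge2$. With probability at least $1-\delta$, the measure of every pattern, divided by $m$, is within $O\big(\sqrt{(\ell\log \ell+\log(1/\delta))/m}\big)$ of its accuracy.

**Proof**
We may assume that the proximity is at most $\ell$. A pattern that matches some text is specified by that text, the starts and lengths of its words, and its proximity. So patterns define $2^{O(\ell\log\ell)}$ functions on $\{0,1\}^\ell$. Apply Hoeffding's inequality to each. ■

A *parity example* with support $I\subseteq[N]$ and bias $\rho$ is a pair $(z,y)$, where $z$ is uniform in $\{\pm1\}^N$ and $y=\pm1$ satisfies $\mathbb E[y\mid z]=\rho\prod_{i\in I}z_i$. In a *coin example*, $y$ is instead an independent fair coin.

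**Hypothesis SP**
There is no constant $c$ such that, for every $t\ge1$ and every rational $\rho\in(0,1]$, some randomized algorithm recovers every support of size $t$ from parity examples of bias $\rho$ in time $O(N^c)$ with probability at least $2/3$.

This is a weak form of the usual assumption on noisy sparse parities. The known algorithms have exponent linear in $t$ [12]. If SP fails, then by [5] functions of $t$ variables can also be learned from uniform examples with an exponent independent of $t$.

**Lemma 2.2**
Suppose there is a constant $c$ such that, for all $t$ and $\rho$, a test running in time $O(N^c)$ distinguishes coin examples from parity examples of bias $\rho$, with error at most $1/3$ for every support of size $t$. Then SP fails.

**Proof**
Reduce the error to $N^{-2}$ by repetition. Replacing $z_i$ by a fresh bit turns parity examples into coin examples if $i\in I$, and leaves their distribution unchanged otherwise. Test each $i$ in this way. ■

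## §3 Computing the Maximum Agreement with Proximity at Most Two

We shall see that only patterns with $O(\log n)$ words matter when $k\le2$. For that many words the bound of [10] is $n^{O(\log\log n)}$, so we first give an algorithm that is singly exponential in $d$.

A pattern is *reduced* for a sample if it matches some text, and deleting the last letter of any word of length at least two makes it match an additional text. Any pattern that matches a text can be shortened to a reduced one with the same matches.

**Lemma 3.1**
Let $(i_1,\dots,i_d)$ be an occurrence of a reduced pattern in a text $s$. Suppose that $a\ne j$ and $|w_a|\ge|w_j|$, and put $\Delta=k|a-j|$. Then $|w_j|$ lies in a set of at most $3\Delta$ integers, computable in polynomial time from $s,i_j,w_a,a,j$ and $k$.

**Proof**
Apart from $2\Delta$ values, we have $\Delta<|w_j|\le|w_a|-\Delta$. Delete the last letter of $w_j$. The shorter pattern has an occurrence $(i'_1,\dots,i'_d)$ in a text $s'$ that the original pattern does not match. The offset $o=i'_j-i'_a$ has the sign of $j-a$ and satisfies $1\le|o|\le\Delta$.

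For $\Delta<p\le|w_j|$, position $i'_j+p-1$ of $s'$ lies inside the occurrence of $w_a$, and holds the letter $w_a[p+o]$. This letter equals $w_j[p]$ when $p<|w_j|$, and differs from it when $p=|w_j|$. Hence $|w_j|$ is the least $p>\Delta$ with $s[i_j+p-1]\ne w_a[p+o]$. Each of the $\Delta$ possible offsets gives at most one value. ■

**Theorem 3.1**
On every sample, an optimal $k$-proximity pattern with at most $d$ words can be found in time $(96k^2)^d\,n^{O(1)}$.

**Proof**
We enumerate a superset of the reduced patterns with exactly $d$ words. Arrange the words, in order, in a knockout tournament with $d'<2d$ places, where $d'$ is a power of two. The longer word wins each match, and ties are broken arbitrarily. Round $e$ has at most $d'/2^e$ matches, each between indices less than $2^e$ apart.

Guess an occurrence, the outcomes of the $d-1$ matches, and the length of the champion. There are at most $nk^{d-1}\cdot2^{d-1}\cdot n$ choices. Then process the matches from the final backwards. The winner of each match is already known as a string, so Lemma 3.1 leaves at most $3k2^e$ choices for a loser in round $e$. The product of these numbers is at most
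$$(3k)^{d-1}\,2^{\sum_{e\ge1} ed'/2^e}\le(3k)^{d-1}16^d .$$
This gives at most $n^2(96k^2)^d$ candidates, each of which can be evaluated in polynomial time. Repeat for smaller numbers of words, and also try a word longer than every text. ■

The exponential decay in the next proof was first established in [8]. We include a short argument for it.

**Lemma 3.2**
Let the texts be independent and uniformly random, and put $e=\lceil110\log_2n\rceil$. With probability at least $1-n^{-2}$, every pattern with proximity at most 2 and more than $2e$ words matches at most ten texts.

**Proof**
Fix letters $c_0,\dots,c_{2e}$ and a starting position in a text. If the letters can be placed from that position with steps in $\{1,2\}$, take a placement whose sum of positions is least. Group its steps into $e$ consecutive pairs. In a pair $(2,1)$, the skipped letter differs from the letter placed just after it, since otherwise the pair could be replaced by $(1,2)$.

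Thus each of the pairs $(1,1)$, $(1,2)$ and $(2,2)$ prescribes two new bits of the text, while $(2,1)$ prescribes three. Summing over all step sequences, a placement exists with probability at most $\frac12(7/8)^e$.

If a pattern as in the statement matches eleven texts, then the initial letters of its first $2e+1$ words can be placed in all eleven. The probability that this happens is at most
$$2^{2e+1}n^{11}\Big(\tfrac12(7/8)^e\Big)^{11}\le n^{11}(0.921)^e\le n^{-2}.\qquad■$$

**Theorem 3.2**
For $k\le2$, there is a deterministic polynomial-time algorithm for MAX AGREEMENT WITH PROXIMITY $k$ with the following property. With probability at least $1-n^{-2}$ over independent uniformly random texts, for every labeling it returns a pattern whose measure is within 10 of the optimum.

**Proof**
Apply Theorem 3.1 with $d=2e=O(\log n)$. On the event of Lemma 3.2, a pattern with more words gains at most 10 over a pattern that matches nothing. ■

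The randomness of the texts is essential here.

**Proposition 3.1**
Under SP, no polynomial-time algorithm has additive error at most 10 for $k=2$ on all samples.

**Proof**
Turn an example $(z,y)$ into a text with label $y$ by writing $011$ for each $z_i=+1$ and $001$ for each $z_i=-1$. Consider the pattern of single letters that spells $011$ for each $i\in I$ and $01$ for every other $i$.

The pattern and the text both have $2N$ runs, so an occurrence must map each run into the corresponding run. This forces $z_i=+1$ for all $i\in I$. Conversely, when this holds, placing each $01$ at the two ends of its triple gives an occurrence with proximity 2. The accuracy of the pattern is therefore $1/2+\rho2^{-t}$.

On coin examples every pattern has accuracy $1/2$. By Lemma 2.1, the algorithm distinguishes the two cases using $N^2$ examples, and Lemma 2.2 applies. ■

## §4 Hardness of Approximating the Maximum Agreement with Large Fixed Proximity

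On polynomially many long random texts, the one-letter pattern $0$ matches every text with high probability. Comparing it with a pattern that matches nothing gives the ratio $1/2$, as in [10]. The following theorem implies that this cannot be improved.

**Theorem 4.1**
There is an absolute constant $k_0$ for which the following holds. Assume SP, and fix an integer $k\ge k_0$ and $\varepsilon>0$. No randomized algorithm that draws examples and runs in time polynomial in $\ell$ has both of these properties:

1. It accepts the coin source with probability $o(1)$.
2. For all large $\ell$, it accepts with probability at least $\varepsilon$ every uniform source on which some $k$-proximity pattern has accuracy at least $1-\varepsilon$.

We first construct hard labels for a walk through Poisson processes, which model the occurrences of rare words. We then construct the bridges, and finally write the processes into a uniformly random text. The parameters $t$ and $\rho$ are fixed throughout. Constant factors may depend on them, but exponents of $N$ do not.

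### 4.1 Hard Labels for a Walk

Let $P_1,P_2,\dots$ be independent Poisson processes of rate one on the real line. Their *walk* starts at $\theta_0=0$, and $\theta_i$ is the first point of $P_i$ after $\theta_{i-1}$. Its increments are independent exponential variables of mean one.

Let $r$ be a multiple of $t$. For $j\in[t]$, let $Y_j$ consist of the restrictions to $(0,\infty)$ of the processes $P_i$ with $i\le r$ and $i\equiv j\pmod t$. Put
$$h(Y_1,\dots,Y_t)=(\theta_r-r)/\sqrt r .$$
The *profile* of $Y_j$ at resolution $\nu$ records which dyadic intervals of length $2^{-\nu}$ in $(0,\nu]$ contain a point of each of its processes. Let $\Omega$ be the finite set of profiles. For $\omega\in\Omega$, put $e_\omega(Y)=\mathbf 1[Y\text{ has profile }\omega]-\Pr[\omega]$.

Following the idea of approximate resilience in [4], we remove the low-order part of $h$. This part is small because coalescing walks are sensitive to noise, a phenomenon studied in [11].

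**Lemma 4.1**
For every $\delta>0$ there are $r$, $\nu$ and rational numbers $c_\omega$ such that the function
$$g=\sum_{\omega\in\Omega^t}c_\omega\prod_{j=1}^te_{\omega_j}(Y_j)$$
satisfies $\|h-g\|_2\le\delta$.

**Proof**
Let $E_j$ denote averaging over $Y_j$. Resample $Y_j$ to obtain a second walk $\theta'$, and put $R_i=|\theta_i-\theta'_i|$. The increments of both walks have conditional mean one given the earlier processes. Hence $r\|E_jh\|_2^2=\operatorname{Cov}(\theta_r,\theta'_r)$ is the sum, over the steps, of the expected conditional covariance of the two increments.

A resampled step contributes zero. In a shared step, let $X$ be the increment of the trailing walk and $X'$ that of the leading walk. Then
$$X=\min(X,R_{i-1})+\mathbf 1[X>R_{i-1}]\,X',$$
and $X'$ is independent of the process between the two walks. So the conditional covariance is $\exp(-R_{i-1})$. This is also the conditional probability that $R_i=0$.

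A shared step preserves the order of the walks, so it leaves the conditional mean of $R$ unchanged. A resampled step does not decrease this mean, by convexity, and it raises the mean by one if $R_{i-1}=0$. The expected number of resampled steps with $R_{i-1}=0$ is therefore at most $\mathbb ER_r\le2\sqrt r$.

Once the walks meet, they stay together until the next resampled step, and fewer than $t$ shared steps are consecutive. It follows that
$$\|E_jh\|_2^2\le t(2\sqrt r+1)/r\le3t/\sqrt r .$$

The $E_j$ are commuting orthogonal projections. Thus $Q=\prod_j(1-E_j)$ satisfies $\|h-Qh\|_2^2\le3t^2/\sqrt r$, which is at most $\delta^2/4$ for large $r$. As $\nu$ grows, the profiles determine the processes. By martingale convergence, some rational-valued function $\bar h$ of the profiles has $\|h-\bar h\|_2\le\delta/2$. Take $g=Q\bar h$, with the values of $\bar h$ as the coefficients. ■

Now divide $D=Br$ steps into $B$ consecutive blocks of length $r$. Let $P=(P_{i,s})_{i\in[D],\,s\in[N]}$ be independent Poisson processes of rate one. A *key* is a sequence $\sigma=(\sigma_1,\dots,\sigma_B)$ with each $\sigma_b\in[N]^t$. For a step $i\equiv j\pmod t$ in block $b$, the key selects $s_i=\sigma_b(j)$. From here on, $\theta$ is the walk of the selected processes $P_{i,s_i}$.

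Combining independent copies of a weakly hard function is a familiar way to amplify hardness; see [6]. Here the copies enter through a martingale with small increments, so that a single noisy parity example suffices to simulate one increment.

**Lemma 4.2**
For every $\eta>0$ there are $r$ and $B$, independent of $N$, and for each key there are random labels $\xi_0,\dots,\xi_B\in\{\pm1\}$ with the following properties.

(a) The label $\xi_0$ is a fair coin independent of $P$. The law of $(P,\xi_b)$ depends only on $\sigma_1,\dots,\sigma_b$.

(b) $\Pr[\xi_B\ne\operatorname{sgn}(D-\theta_D)]\le\eta$.

(c) There is a procedure that takes $b,\sigma_1,\dots,\sigma_{b-1}$ and one example $(z,y)$ with $z\in\{\pm1\}^{[t]\times[N]}$. On a coin example it samples $(P,\xi_{b-1})$. On a parity example with bias $\rho$ and support $\{(j,\sigma_b(j)):j\in[t]\}$, it samples $(P,\xi_b)$.

**Proof**
Fix a positive rational $\alpha\le\min(\eta,1)/4$. Choose an odd, twice continuously differentiable function $\psi$, piecewise polynomial with rational data, such that $|\psi|\le1-2\alpha$ and $\psi(x)=-(1-2\alpha)$ for $x\ge\alpha$. Let $K$ bound $|\psi'|$ and $|\psi''|$. Apply Lemma 4.1 with $\delta=\alpha/(4K)$, and put $A=|\Omega|^t\max_\omega|c_\omega|/\rho$. Then $|g|\le A$. We take $B$ large in terms of all these constants.

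Evaluate $h$ and $g$ on the selected processes of block $b$, with the origin moved to $\theta_{(b-1)r}$. The resulting pairs $(h_b,g_b)$ are independent and identically distributed, with mean zero. Put
$$H=\frac1{\sqrt B}\sum_{b\le B}h_b=\frac{\theta_D-D}{\sqrt D},\qquad G_b=\frac1{\sqrt B}\sum_{a\le b}g_a .$$
Then $\|H-G_B\|_2\le\delta$, and $H$ is asymptotically standard normal as $B$ grows.

Define
$$\psi_b(x)=\mathbb E\,\psi(x+G_B-G_b),\qquad V_b=\psi_b(G_b),\qquad \lambda_b=\psi_b'(G_{b-1})/\sqrt B .$$
The sequence $V_b$ is a martingale bounded by $1-2\alpha$. For large $B$ we have $|V_0|\le|\mathbb E\psi(H)|+K\delta\le\alpha/2$. By Taylor's formula, $V_b-V_{b-1}-\lambda_bg_b$ is a martingale difference bounded by $KA^2/B$. So for large $B$, Kolmogorov's inequality shows that with probability at least $1-\alpha$,
$$\Big|V_b-\sum_{a\le b}\lambda_ag_a\Big|\le\alpha\quad\text{for all }b.\tag{1}$$

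Put $M_0=0$ and $M_b=M_{b-1}+\bar\lambda_bg_b$, where $\bar\lambda_b=\lambda_b$ if $|M_{b-1}|\le1-\alpha$, and $\bar\lambda_b=0$ otherwise. We may assume that $KA/\sqrt B\le\alpha$. By induction,
$$|M_{b-1}+\bar\lambda_bx|\le1\quad\text{whenever }|x|\le A.\tag{2}$$
Let $\xi_b$ have conditional mean $M_b$ given $P$. This gives (a).

When (1) holds, $\bar\lambda_b=\lambda_b$ for all $b$. Hence $\mathbb E|M_B-V_B|\le3\alpha$. Also $\mathbb E|V_B-\psi(H)|\le K\delta\le\alpha$. For $f=-\operatorname{sgn}H$ and large $B$,
$$\mathbb E|\psi(H)-f|\le2\alpha+2\Pr[|H|<\alpha]\le4\alpha .$$
Therefore $\Pr[\xi_B\ne f]=\frac12\mathbb E|M_B-f|\le4\alpha$, which gives (b).

The procedure for (c) has three steps.

1. Generate the processes outside block $b$, and compute $\theta_{(b-1)r}$, $M_{b-1}$ and $\bar\lambda_b$. Generate the processes of block $b$ up to time $\theta_{(b-1)r}$.
2. Choose $\omega\in\Omega^t$ uniformly. Let $Y_{j,s}$ denote the remaining parts of the processes $P_{i,s}$ in block $b$ with $i\equiv j\pmod t$, shifted to start at zero. Draw the $Y_{j,s}$ independently, each with density $1+z_{j,s}e_{\omega_j}$ relative to its Poisson law.
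3. Output a label with mean $M_{b-1}+\bar\lambda_b|\Omega|^tc_\omega y/\rho$. This is possible by (2).

Averaging over the uniform vector $z$ cancels the changes of density. Thus $P$ has its correct law and is independent of $\omega$. Given $(P,\omega)$, the bits $z_{j,s}$ are independent with means $e_{\omega_j}(Y_{j,s})$. For a parity example, this gives
$$\mathbb E[y\mid P,\omega]=\rho\prod_je_{\omega_j}(Y_{j,\sigma_b(j)}).$$
Averaging over $\omega$, the label has conditional mean $M_{b-1}+\bar\lambda_bg_b=M_b$ given $P$. For a coin example its conditional mean is $M_{b-1}$. ■

### 4.2 Bridges

Let $w$ and $x$ be binary sequences. An *embedding* of an interval of indices of $w$ is a map $\varphi$ with $x_{\varphi(i)}=w_i$ and $1\le\varphi(i+1)-\varphi(i)\le k$. The pointwise minimum and maximum of two embeddings are again embeddings. We use the following result.

**Theorem 4.2** (Basu and Sly [3, Theorem 1])
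There is an integer $\mu$ such that, for independent sequences $(w_i)_{i\in\mathbb Z}$ and $(x_p)_{p\in\mathbb Z}$ of independent fair bits, almost surely some $\varphi:\mathbb Z\to\mathbb Z$ satisfies $x_{\varphi(i)}=w_i$ and $1\le\varphi(i+1)-\varphi(i)\le\mu$ for all $i$.

Call such a map *slow*. Applying the theorem to every $(\mu+2)$th letter of $x$ gives a *fast* map, whose steps lie between $\mu+2$ and $\mu(\mu+2)$. For either kind, the possible values of $\varphi(i)$ form a stationary random set that is almost surely nonempty. We obtain the following fact.

(∗) For any index $i$ and interval $J$, there are a slow map and a fast map with $\varphi(i)\in J$, with probability tending to one as $|J|\to\infty$.

Choose $k_0\ge\max\{11,\mu(\mu+2)\}$ so that the probability for a slow map is at least $3/4$ when $|J|=k_0$. Fix $k\ge k_0$.

For a word $W$ of length $F$, a *bridge* from $p$ to $p'$ is an embedding of $W$ that starts in $(p,p+k]$ and ends in $[p'-k,p')$. Given a word $v$, call the position $p'$ *open* if some embedding of $v$ ends in $[p'-k,p')$. This depends only on the $k|v|$ letters before $p'$. If $W$ ends with $v$, then bridges lead only to open positions.

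**Lemma 4.3**
There is $\gamma=\gamma(k)\in[1,\mu]$ such that, for every $\delta\in(0,1)$, some word $v$ has the following properties. A position of a random text is open with probability $\beta\ge1/2$. Moreover, let $F,L\to\infty$ with $L=o(F)$, and let $W$ be uniform among the words of length $F$ that end with $v$. Condition an independent random text on containing, at position $p$, a given word $u$ of length $L$ with no four equal consecutive letters. Then, uniformly in $u$ and $p'$:

(i) If $p'-p\le(\gamma-\delta)F$, a bridge from $p$ to $p'$ exists with probability $o(1)$.

(ii) If $(\gamma+\delta)F\le p'-p\le(\gamma+1)F$, the probability that $p'$ is open but has no bridge from $p$ is at most $\delta+o(1)$.

**Proof**
We work with unconditioned sequences $w$ and $x$, put $W=w_1\cdots w_F$, and write $u$ over $x$ at the end. Conditioning on a fixed suffix of $W$ keeps events of probability $o(1)$ at probability $o(1)$.

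*The least length of an embedding.* We use the standard superadditivity argument. Let $\Lambda_F$ be the least $a$ such that $W$ embeds in the positions $[a]$, and put $\gamma=\sup_F\mathbb E\Lambda_F/F$.

Cut $W$ into pieces of a fixed length $F_0$. Embed each piece after the previous one, finishing as early as possible and ignoring the gap bound between pieces. This bounds $\Lambda_F$ from below by a sum of $\lfloor F/F_0\rfloor$ independent copies of $\Lambda_{F_0}$. Hence $\Lambda_F/F\ge\mathbb E\Lambda_{F_0}/F_0-o(1)$ with high probability. By (∗), also $\Lambda_F/F\le\mu+o(1)$ with high probability.

So $\gamma\le\mu$, and $\Lambda_F/F\ge\gamma-o(1)$ with high probability. Since this nonnegative variable has mean at most $\gamma$, it tends to $\gamma$ in probability. A bridge embeds the last $F-L$ letters of $W$ in $[p+L,p')$, so (i) follows.

*Arriving at $p'$.* Let $A_j$ be the event that $w_{F-j+1}\cdots w_F$ has an embedding ending in $[p'-k,p')$. These events decrease to an event $A_\infty$ of probability at least $3/4$, and their probabilities do not depend on $F$ or $p'$. Choose $j$ with $\Pr[A_j\setminus A_\infty]\le\delta/4$.

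By Markov's inequality, at most half of the suffixes $v$ of length $j$ have $\Pr[A_j\mid v]<1/2$. At most a quarter have $\Pr[A_j\setminus A_\infty\mid v]>\delta$. Fix a suffix $v$ with neither defect. Outside an event of probability at most $\delta$, if $p'$ is open then some embedding $\varphi_2$ of $W$ ends in $[p'-k,p')$.

*Leaving $u$.* Call an index $i$ *good* if $w_iw_{i+1}\cdots$ has an embedding that starts exactly at $p+L$. By (∗), for almost every $x$ there is $a\ge p+L$ such that, with positive conditional probability, $w_0w_1\cdots$ embeds starting at $a$. Independently and with positive probability, the preceding letters of $w$ copy $x_{p+L}\cdots x_{a-1}$. So a good index exists with positive conditional probability.

The existence of a good index is invariant under shifts of $w$, so by ergodicity it has probability one. By stationarity, an interval of growing length contains a good index with probability $1-o(1)$.

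Starting from $p+1$, cut $u$ into $z=\lfloor(L-1)/4\rfloor$ cells of four positions. Every cell contains both letters. Moving forward one or two cells at a time, we can embed any word whose length lies in $[(z+1)/2,z]$, starting in the first cell and ending in the last. The steps are at most 11, and a further step to $p+L$ is at most 7.

With probability $1-o(1)$, some good index $i_0$ has $i_0-1$ in this range. Let $\varphi_1$ be an embedding of $w_{i_0}\cdots w_F$ with $\varphi_1(i_0)=p+L$.

*Joining the two ends.* In case (ii), two more embeddings of $W$ exist with probability $1-o(1)$. The first, $\varphi_3$, lies inside $[p+\delta F/3,\,p'-\delta F/3]$; it exists because $\Lambda_F/F\to\gamma$. The second, $\varphi_4$, is fast and starts in $[p-F/2,\,p-F/4]$; it exists by (∗). Since $i_0=o(F)$ and $p'\le p+(\mu+1)F$, for large $F$ we have
$$\varphi_4(i_0)<\varphi_1(i_0)<\varphi_3(i_0),\qquad \varphi_3(F)<\varphi_2(F)<\varphi_4(F).$$
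On the indices from $i_0$ to $F$, the embedding
$$\max\{\min(\varphi_1,\varphi_3),\ \min(\varphi_2,\varphi_4)\}$$
therefore starts at $p+L$ and ends at $\varphi_2(F)$. It lies to the right of $u$, so writing $u$ does not disturb it. Placing the first $i_0-1$ letters inside $u$ completes the bridge. ■

### 4.3 Writing the Processes into a Random Text

**Lemma 4.4**
Fix $D$ and $\eta>0$. For large $N$, there is a randomized map, independent of the key, that turns $P$ into a uniformly random text of length $\ell=\Theta(N^2)$. For every key, some $k$-proximity pattern matches this text exactly when $\theta_D<D$, except with probability at most $2\eta$.

**Proof**
Choose an integer $C\ge2$ with $D\exp(-C/2)\le\eta$. Let $\delta\le1/6$ be a small constant, fixed below. Take $v$ and $\beta$ from Lemma 4.3, and a rational $\gamma'$ within $\delta$ of $\gamma$.

Give each of the $q=DN$ pairs $(i,s)$ a distinct *code word*
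$$1110\,c_1\bar c_1\cdots c_a\bar c_a\,0,\qquad a=\lceil\log_2q\rceil,$$
where $\bar c$ is the complement of the bit $c$. The common length $L$ of these words satisfies $2^L=\Theta(q^2)$. No code word has four equal consecutive letters. Distinct occurrences of code words never overlap, because each word ends with $0$ and contains $111$ only at its start. Put
$$U=2^L/\beta,\qquad F=\lceil CU\rceil,\qquad T=D+(D-1)C\gamma',\qquad \ell=\lceil TU\rceil .$$
Both $T$ and $\ell/2^L$ are bounded independently of $\delta$ and $N$.

*The text.* Draw a uniform text of length $\ell$. Call a position $p>k|v|$ a *slot* if a code word starts at $p$, the position is open, and no occurrence of a code word meets the preceding $k|v|$ positions. Replacing the words at slots by other code words changes neither the positions of code words nor the set of slots. So, given the set of slots and the rest of the text, the words at the slots are independent and uniform.

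Give each point $\tau$ of $P_{i,s}$ the *time* $\tau+(i-1)C\gamma'$. List the points of positive time in order, and write their code words into the successive slots. The shifted processes are independent Poisson processes of equal rates, so these code words are independent and uniform. The resulting text is therefore exactly uniform.

Away from the ends of the text, a position is a slot with probability $q2^{-L}(\beta-o(1))$. Slot indicators are independent beyond distance $O(L)$, and two distinct positions are both slots with probability at most $(q2^{-L})^2$. For fixed $\tau\in[0,T]$, the number of slots before $U\tau$ thus has mean $q(\tau+o(1))$ and variance $O(q)$. The same holds for the number of points with time in $(0,\tau)$. By Chebyshev's inequality and monotonicity in $\tau$, both counts are $q(\tau+o(1))$ with high probability, uniformly on $[0,T]$.

*The pattern.* Let $u_i$ be the code word of $(i,s_i)$. Draw $W$ as in Lemma 4.3, independently of the text and $P$. Consider the pattern
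$$v,\ u_1,\ W,\ u_2,\ W,\ \dots,\ W,\ u_D,$$
where each $u_i$ is one word, and each letter of $v$ and $W$ is a separate word. It matches exactly when $u_1,\dots,u_D$ occur at open positions, with a bridge from each position to the next.

We use five events.

1. Every written point lies within $\delta U$ positions of $U$ times its time, and every point with time in $(0,T-\delta)$ is written. By the counts above, this fails with probability $o(1)$.
2. Every open occurrence of a word $u_i$ is a slot. The expected number of exceptions is at most $Dk|v|\,(2^{-L}+\ell q2^{-2L})=o(1)$.
3. No occurrence of $u_i$ and later occurrence of $u_{i+1}$ fall under an exceptional event of Lemma 4.3. Those events depend only on $W$ and the text before the second occurrence. A union bound gives failure probability at most $D(\ell/2^L)^2(\delta+o(1))$.
4. Within $[-T-1,T+1]$, any two points from consecutive selected processes are more than $4C\delta$ apart, and no point of $P_{D,s_D}$ is within $4C\delta$ of $D$. This fails with probability $O(\delta)$.
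5. Every increment of the walk is at most $C/2$. This fails with probability at most $\eta$.

For small $\delta$ and then large $N$, all five hold with probability at least $1-2\eta$. Assume that they hold. If points $\tau$ and $\tau'$ of consecutive selected processes are written at $p$ and $p'$, then event 1 gives
$$\left|\frac{p'-p}{F}-\gamma-\frac{\tau'-\tau}{C}\right|\le3\delta .$$
By events 3 and 4, there is no bridge from $p$ to $p'$ if $\tau'\le\tau$, and there is one if $0<\tau'-\tau\le C/2$.

Suppose that the pattern matches. By event 2, its code words come from written points, and these satisfy $0<\tau_1<\dots<\tau_D$. Event 1 gives $\tau_D\le D+2\delta$, so $\tau_D<D$ by event 4. Hence $\theta_D\le\tau_D<D$.

Conversely, suppose that $\theta_D<D$. By events 1 and 4, all of $\theta_1,\dots,\theta_D$ are written into slots. By event 5, consecutive ones are joined by bridges, so the pattern matches. Finally, fix $W$ by averaging. ■

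### 4.4 Completing the Reduction

**Proof of Theorem 4.1**
Suppose that such an algorithm exists. Fix $t$ and $\rho$, and apply Lemmas 4.2 and 4.4 with $\eta=\varepsilon/3$. For each key, the text obtained from $P$ together with the label $\xi_b$ is a uniform source $\mathcal S_b$. The source $\mathcal S_0$ is the coin source, and some $k$-proximity pattern has accuracy at least $1-\varepsilon$ on $\mathcal S_B$.

We use a hybrid argument. Let $a_b$ be the probability that the algorithm accepts $\mathcal S_b$. For large $N$, every key has $a_B-a_0\ge\varepsilon/2$. Put $\zeta=\varepsilon/(4B)$. For a uniform key and a uniform $b\in[B]$, the difference $a_b-a_{b-1}$ has mean at least $2\zeta$. It is therefore at least $\zeta$ with probability at least $\zeta$.

Given examples on $tN$ variables, perform the following trial. Arrange the variables at random in a $t\times N$ array, and choose $b$ and $\sigma_1,\dots,\sigma_{b-1}$ uniformly. Convert the examples into labeled texts by Lemmas 4.2(c) and 4.4, and estimate the algorithm's acceptance probability to within $\zeta/8$. Do the same with every $y$ replaced by a coin. Report a parity if the estimates differ by more than $\zeta/2$.

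On coin examples, the two probabilities are equal. On parity examples, the support has one element in each row with probability at least $t!/t^t$, and it then defines a uniform $\sigma_b$. So with probability at least $\zeta\,t!/t^t$, the two probabilities differ by at least $\zeta$. A number of trials and runs independent of $N$ thus gives a test with error at most $1/4$. Other numbers of variables are handled by padding with fresh bits.

It remains to bound the cost. Generate the processes only as far as needed, using rejection sampling for the densities in Lemma 4.2. The word $v$, the rational parameters, and the finitely many case distinctions in the definition of $M_b$ are built into the test. The remaining real constants are explicit expressions in $\sqrt B$ and $\exp(-2^{-\nu})$.

Working with $\log^2N$ bits of precision, we can produce an example in time $O(N^3)$, with total variation error $N^{-\omega(1)}$. Since $\ell=\Theta(N^2)$, the exponent of the test is independent of $t$ and $\rho$. Lemma 2.2 now contradicts SP. ■

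**Corollary 4.1**
Assume SP, and fix $k\ge k_0$ and $0<\varepsilon\le1/2$. No polynomial-time algorithm, given $m=\ell^2$ examples from an arbitrary uniform source, approximates MAX AGREEMENT WITH PROXIMITY $k$ within the ratio $1/2+\varepsilon$ with probability at least $\varepsilon$. The same holds when the proximity is unrestricted.

**Proof**
Accept when the returned pattern has measure at least $(1/2+\varepsilon/2)m$. By Lemma 2.1, the coin source is accepted with probability $o(1)$. If some $k$-proximity pattern has accuracy at least $1-\varepsilon/4$, then the optimum is at least $(1-\varepsilon/2)m$ with probability $1-o(1)$. Such a source is accepted with probability at least $\varepsilon-o(1)$. This contradicts Theorem 4.1 with parameter $\varepsilon/4$. ■

## §5 Agnostic PAC-Learning

Patterns with fixed $d$ and $k$ are agnostically learnable in polynomial time [10]. Under the uniform distribution, our theorems describe what happens when the bound on $d$ is removed.

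**Corollary 5.1**
Consider $k$-proximity patterns with any number of words, on uniform sources of length $\ell$.

(a) For $k\le2$, a pattern whose accuracy is within $\varepsilon$ of the best can be learned with probability $1-\delta$, in time polynomial in $\ell$, $1/\varepsilon$ and $1/\delta$.

(b) Assume SP, and fix $k\ge k_0$ and $\varepsilon,c>0$. No polynomial-time learner outputs, with probability at least $2/3$, a circuit of accuracy at least $1/2+\ell^{-c}$ whenever some pattern has accuracy at least $1-\varepsilon$.

**Proof**
Part (a) follows from Theorem 3.2 and Lemma 2.1 with a sufficiently large polynomial sample. For (b), estimate the accuracy of the circuit on $\lceil\ell^{2c+1}\rceil$ fresh examples, and accept if the estimate exceeds $1/2+\ell^{-c}/2$. Every circuit has accuracy $1/2$ on the coin source, so this test contradicts Theorem 4.1. ■

## §6 Conclusion

On uniformly random binary texts, the bound on the number of words can be dropped when the proximity is at most two, at the cost of ten texts. For every sufficiently large fixed proximity, dropping it leaves only the trivial approximation, assuming SP.

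The exponent of our algorithm is large, and we have not estimated $k_0$. The cases $3\le k<k_0$ remain open. They are closely tied to finding the least step bound with which an infinite word embeds in a random sequence.
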